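# The Gain Margin of Gaussian Process based Tracking Control of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process based computed torque control stiffens the feedback wherever the posterior variance is large. Along a moving reference, the training data therefore modulate the stiffness in time. This can destabilize the loop even if the learned model is exact.

We determine how large the gain from variance to stiffness may be if the loop is to be locally exponentially stable for every training set. For a reference of period $T$, this margin is of order $T^{2\nu}$ for Matérn covariance functions of smoothness $\nu$. For the squared exponential covariance function, its logarithm is of order $T\log T$. Matching upper and lower bounds hold for any number of coupled joints. The proof also shows that the Floquet multipliers of Hill's equation, with a nonnegative trigonometric polynomial of degree $N$ as coefficient, have modulus at most $\exp(CN)$ regardless of its amplitude.

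## 1 Introduction

A Gaussian process (GP) model of an Euler-Lagrange (EL) system provides a prediction of the unknown forces together with a variance. It is attractive to use the prediction for compensation and the variance for scheduling the feedback gains, so that the system is stiff only where the model is poor [2,3]. Beckers, Kulić and Hirche [1] developed this idea into the CTC-GPR control law, and left the effect of the gain functions on the closed loop open.

The variance, however, has dips at the training points. A robot that moves past these points has a time-varying stiffness, which can cause parametric resonance. The data set is rarely known when the gains are chosen, and it may grow afterwards. This leads to the question of this article: *how strongly may the stiffness respond to the variance before some training set makes the loop unstable?*

The analysis in [1] places no limit on this response, because it omits a term in the derivative of the Lyapunov function (Remark 2). Later work uses saturating gain functions with a prescribed range [4]. That variable stiffness can destabilize is well known in impedance control, where the standard test is the rate condition of Kronander and Billard [5]. Applied to all training sets, this test cannot certify gains beyond order $T^2$ for smooth covariance functions (Section 5). Total variation criteria for slowly varying systems [6] have constants that depend on a bound for the system matrix, and here that bound grows with the gain.

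Mathematically, the closest work concerns weakly hyperbolic equations. For $\ddot u+\lambda^2P(t)u=0$ with $0\le P\in C^k$, Colombini, Jannelli and Spagnolo [7] bound the energy growth by $\exp(C\lambda^{2/(k+2)})$ and show that the exponent is sharp. Damped versions are treated in [8]. With $k=2\nu$, this formally predicts our Matérn exponent. These results are scalar, and their resonant coefficients are chosen freely, whereas ours must be posterior variances. Their bounds also grow with $\lambda$, whereas the squared exponential case calls for one that does not.

**Contributions:** We give a stability condition for CTC-GPR that is independent of the training data and valid for every continuous covariance function (Theorem 1). We construct destabilizing training sets which show that it has the right order for the Matérn and squared exponential families (Theorem 2). The main tool is an amplitude-independent growth bound for coupled oscillators (Lemma 4).

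## 2 Preliminaries and Definitions

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on the period $T$, the gain $a$, the integer $N$ or the data. For symmetric $B$, the notation $B\asymp I$ means $cI\le B\le CI$. The total variation over one period is $\operatorname{TV}$, and $\operatorname{spr}$ is the spectral radius.

We consider the fully actuated EL system
$$H(q)\ddot q+C(q,\dot q)\dot q+g(q)-f_u(\ddot q,\dot q,q)=u,\qquad q\in\mathbb R^n .$$
The residual $\tilde\tau$ is the left-hand side minus an estimate $\hat H\ddot q+\hat C\dot q+\hat g$. It is learned from a finite training set $\mathcal D$ by a GP with posterior mean $\mu$. With $e=q-q_d$, the control law of [1] is
$$u=\hat H\ddot q_d+\hat C\dot q_d+\hat g+\mu-K_d\dot e-K_pe,\qquad K_p=K_c+a\Sigma_p(q),$$
where $\Sigma_p$ is the marginal variance defined below and $a\ge0$ is the *adaptation gain*. The simulations in [1] use $a=100$ and $a=400$. The closed loop is
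$$\hat H(q)\ddot e+\hat C(q,\dot q)\dot e+K_d\dot e+\big(K_c+a\Sigma_p(q)\big)e=\mu-\tilde\tau. \tag{1}$$

**Assumption 1.** The matrix $\hat H\asymp I$ is of class $C^2$. The matrix $\hat C$ is of class $C^1$ and linear in $\dot q$, and $\dot{\hat H}-2\hat C$ is skew-symmetric. The constant matrix $K_c$ is symmetric positive definite.

**Assumption 2.** The matrix $K_d(\dot q,q)\asymp I$ is Lipschitz continuous. It may depend on $\mathcal D$, but its bounds and its Lipschitz constant are independent of $\mathcal D$ and $a$.

**Assumption 3.** The reference is $q_d(t)=\gamma(2\pi t/T)$, where $\gamma$ is a fixed $\mathbb R^n$-valued trigonometric polynomial and $\gamma_1$ is not constant. The range of $\gamma_i$ is denoted by $I_i$.

### 2.1 Gaussian Process Regression

As in [1], $\Sigma_p(q)=\operatorname{diag}(\sigma_i^2(q_i))$. Here $\sigma_i^2$ is the posterior variance for a continuous covariance function $k_i$ on $\mathbb R$ and a noise variance $\varsigma_i^2>0$, given the $i$-th position coordinates $x_1,\dots,x_m$ of the training inputs. The hyperparameters are fixed, and inputs may be repeated.

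Omit the index $i$, and write $k_x=k(x,\cdot)$ for the feature map into the reproducing kernel Hilbert space (RKHS). The operator $U=(I+\varsigma^{-2}\sum_jk_{x_j}\otimes k_{x_j})^{-1/2}$ is a contraction, and the matrix inversion lemma gives
$$\sigma(x)=\|Uk_x\|_k=\sup\Big\{f(x):\ \|f\|_k^2+\varsigma^{-2}\sum_jf(x_j)^2\le1\Big\}. \tag{2}$$

We call $k$ *Matérn-$\nu$*, with $\nu>0$, if it is stationary with spectral density comparable to $(1+\xi^2)^{-\nu-1/2}$. We call it *squared exponential* (SE) if it is a positive multiple of $\exp(-(x-x')^2/2\ell^2)$.

**Remark 1.** Formula (2) holds in any input dimension. Hence posterior variances are Lipschitz, uniformly in the data, for SE covariance functions and for Matérn ones with $\nu>1$. In these cases Assumption 2 covers the variance-dependent damping laws used in [1]. Constant damping is always covered.

### 2.2 Gain margin

The *nominal loop* is (1) with $\mu=\tilde\tau$. The variance does not depend on the training outputs, so the gains still vary in this loop.

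**Definition 1.** The *gain margin* $a^*(T)$ is the infimum of all $a\ge0$ such that, for some finite training set, the origin of the nominal loop is not locally exponentially stable.

With $y=\hat H(q_d)\dot e$, the linearization of the nominal loop is
$$\dot e=Gy,\qquad \dot y=-DGy-\big(K_c+\operatorname{diag}(w_i)\big)e, \tag{3}$$
where $G=\hat H^{-1}$, $D=K_d-\hat C^\top$ and $w_i=a\sigma_i^2$ are evaluated along the reference. There $\|\hat C\|\le C/T$, so for large $T$
$$G\asymp I,\qquad D+D^\top\asymp I,\qquad\|D\|\le C, \tag{4}$$
and $\operatorname{TV}(G)+\operatorname{TV}(D)\le C$.

Let $\Phi$ be the monodromy matrix of (3). The nonlinear remainder is $o(|e|+|\dot e|)$ uniformly in time. Therefore the nominal loop is locally exponentially stable if $\operatorname{spr}\Phi<1$, and unstable if $\operatorname{spr}\Phi>1$ [9, Chapter 13].

## 3 Gaussian Process Model

Resonance requires a ripple in the variance. This section determines how large a ripple of wavelength $1/N$ can be. Define
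$$E_N=\max_i\ \inf_{\varphi}\ \sup_{x\in I_i}\|k_i(x,\cdot)-\varphi(x)\|_{k_i},$$
where $\varphi$ ranges over the polynomials of degree at most $N$ with coefficients in the RKHS. By (2), for every training set, $\sigma_i$ can be approximated with accuracy arbitrarily close to $E_N$ by square roots of nonnegative polynomials $\|U\varphi\|^2$.

**Lemma 1.** *For $N\ge1$, we have $E_N^2\le CN^{-2\nu}$ if all $k_i$ are Matérn-$\nu$, and $E_N^2\le C^N/N!$ if all $k_i$ are SE.*

**Proof.** Let $\pi_i$ be the spectral measure of $k_i$, and let $I_i\subset[-b,b]$. The map $k_x\mapsto\exp(\mathrm i\xi x)$ embeds the RKHS isometrically in $L^2(\pi_i)$, regarded as a real Hilbert space. Approximate $\exp(\mathrm i\xi x)$ by its Taylor polynomial in $x$ where $(b|\xi|)^{N+1}\le(N+1)!$, and by zero elsewhere. Projecting the coefficients onto the RKHS gives
$$E_N^2\le\max_i\int\min\Big\{1,\frac{(b|\xi|)^{N+1}}{(N+1)!}\Big\}^2d\pi_i(\xi).$$
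The integrand is at most $4^{-N}$ for $|\xi|\le cN$. In the Matérn case, the remaining mass is $O(N^{-2\nu})$. In the SE case, use $\int\xi^{2N+2}d\pi_i\le C^N(N+1)!$ instead. ∎

Conversely, suitable data produce a ripple. Set $\eta_N=N^{-\nu}$ in the Matérn case and $\eta_N=N^{-N}$ in the SE case.

**Lemma 2.** *Let $k_1$ be Matérn-$\nu$ or SE. There is $\beta\in(0,1]$ such that, for every large $N$, some finite list of inputs yields a function $s_0=\sigma_1/\eta_N$ with the following properties on $I_1$:*

1. *$c\le s_0\le C$;*
2. *$|s_0(x)-s_0(x')|\le C(N|x-x'|)^\beta$;*
3. *there are at least $cN$ disjoint intervals between whose endpoints $s_0$ differs by at least $c$.*

**Proof.** See Appendix A.

## 4 Tracking control with GPR

The first theorem gives a stability condition that can be checked before any data are collected.

**Theorem 1 (Stability for all data).** *Under Assumptions 1–3 there are $c,\alpha,T_0>0$, independent of the covariance functions and noise variances, with the following property. If $T\ge T_0$ and*
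$$a\,E_{\lfloor cT\rfloor}^2\le c,$$
*then $\operatorname{spr}\Phi\le\exp(-\alpha T)$ for every training set. In particular, the nominal loop is locally exponentially stable.*

The second theorem shows that this condition has the right order.

**Theorem 2 (Gain margin).** *Let Assumptions 1–3 hold. For all sufficiently large $T$,*
$$cT^{2\nu}\le a^*(T)\le CT^{2\nu}\qquad\text{if all }k_i\text{ are Matérn-}\nu,$$
$$cT\log T\le\log a^*(T)\le CT\log T\qquad\text{if all }k_i\text{ are SE}.$$
*The upper bounds are realized by unstable loops in which $K_p(q_d(t))\le CI$ for all $t$.*

**Remark 2.** The Lyapunov function in [1, Section 4] contains the integral of $z^\top K_p(z+q_d(t))$ from $0$ to $e$. The derivative computed there omits the dependence of this integral on $q_d(t)$, and would imply $a^*(T)=\infty$. Theorem 2 shows that the term cannot be dropped. The normalization $a=1$ in the assumptions of [1] does not prevent this. Multiplying $k_i$ and $\varsigma_i^2$ by $a$ multiplies the variance by $a$ and leaves the mean unchanged.

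### 4.1 A growth bound independent of the amplitude

We first assign a slowly varying time scale to a stiffness profile. It is an analogue of the Fefferman–Phong scale for Schrödinger operators [10]. Fix $\kappa\in(0,1]$. For a $T$-periodic trigonometric polynomial $P_i\ge0$, put
$$r_i=(1+P_i)^{-1/2},\qquad\rho_i(t)=\min_{t'\in\mathbb R}\big(r_i(t')+\kappa|t-t'|\big).$$
Then $0<\rho_i\le r_i\le1$ and $|\dot\rho_i|\le\kappa$.

**Lemma 3.** *Let the $P_i$ have degree at most $N$, with $N\geq 1$. Then each $\rho_i$ is piecewise analytic and, with $C$ depending only on $\kappa$,*
$$\operatorname{TV}(\rho_i)+\operatorname{TV}(\dot\rho_i)\le CN, \tag{5}$$
$$\int_0^T\exp(-|l_{ij}|/4)\,|\dot l_{ij}|\,dt\le CN,\qquad l_{ij}=\log(\rho_i/\rho_j), \tag{6}$$
$$\int_0^T\mathbf 1_{\{\rho_i<r_i\}}\frac{dt}{\rho_i}\le CN. \tag{7}$$

**Proof.** We omit the index where possible. At a contact point, where $\rho=r$, we have $r(t')\ge r(t)-\kappa|t-t'|$ and hence $|\dot r|\le\kappa$. Every minimizer in the definition of $\rho$ is a contact point. Thus on a component $J=(t_1,t_2)$ of $\{\rho<r\}$, the function $\rho$ is the tent
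$$\rho(t)=\min\{r(t_1)+\kappa(t-t_1),\ r(t_2)+\kappa(t_2-t)\}.$$
Since $r$ exceeds the tent, $J$ contains a component of $\{|\dot r|>\kappa\}$. The equation $|\dot r|=\kappa$ reads $\dot P^2=4\kappa^2(1+P)^3$ and has at most $6N$ solutions per period. So there are at most $6N$ tents.

Unless $P$ is constant, $\dot r$ and $\ddot r$ have at most $2N$ and $4N$ zeros. A period therefore splits into $O(N)$ intervals on each of which $\rho$ is affine or equal to $r$, and both $\rho$ and $\dot\rho$ are monotone. This proves (5).

For (6), take the common refinement of the partitions for $i$ and $j$, and count the solutions of $\rho_i=b\rho_j$ for $b>0$. On a piece where one of the two functions is affine, $\rho_i-b\rho_j$ is analytic and either convex or concave. It has at most two zeros there unless it vanishes identically. On the other pieces, all solutions are zeros of the single trigonometric polynomial $1+P_j-b^2(1+P_i)$. Hence $l_{ij}$ takes almost every value $O(N)$ times, and (6) follows by a change of variables.

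For (7), consider the error of the trapezoidal rule,
$$\Delta_J(h)=\frac{h(t_1)+h(t_2)}2-\frac1{|J|}\int_Jh\,dt .$$
Let $h=\log(1+P)$, and let $\bar\rho$ be the height of the tent on $J$. On $J$ we have $h\le-2\log\rho$, with equality at the endpoints. The mean of $\log\rho$ over $J$ is at least $\log\bar\rho-1$. Consequently
$$\Delta_J(h)\ge\log\frac{\bar\rho}{\rho(t_1)}+\log\frac{\bar\rho}{\rho(t_2)}-2=\kappa\int_J\frac{dt}\rho-2 .$$
It remains to show that $\sum_J\Delta_J(h)\le CN$.

Rescale the period to $2\pi$, which does not change $\Delta_J$. By the Fejér–Riesz factorization, $h$ is a constant plus at most $N$ translates of functions $h_b(t)=\log(1-b\cos t)$ with $0<b<1$. The second derivative of $h_b$ has the sign of $\cos t-b$. The disjoint arcs $J$ are of three types.

- If $h_b$ is concave on $J$, then $\Delta_J(h_b)\le0$.
- On the arc $\{\cos t\ge b\}$, the variation of $h_b$ is $2\log(1+b)$. Since $\Delta_J$ is at most half the variation on $J$, the arcs contained in it contribute at most $\log2$ in total.
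- At most two arcs contain an inflection point. Let $d(t)=\operatorname{dist}(t,2\pi\mathbb Z)$. The inequalities $2d^2/\pi^2\le1-\cos t\le d^2/2$ give $h_b(t')-h_b(t)\le2\log(\pi/2)+2\log(1+|J|/d(t))$ for $t,t'\in J$. The mean of $\log(1+|J|/d)$ over $J$ is at most $2\int_0^{1/2}\log(1+1/x)\,dx<2$. Hence $\Delta_J(h_b)<5$.

Thus $\sum_J\Delta_J(h)\le11N$. ∎

The next lemma is the central estimate. No upper bound on the stiffness enters it.

**Lemma 4.** *Consider a $T$-periodic system (3), for any $T>0$, with Lipschitz matrices $G,D$ satisfying (4) and continuous $w_i\ge0$. Suppose that $|\sqrt{w_i}-\sqrt{P_i}|\le\delta\le1$, where the $P_i\ge0$ are $T$-periodic trigonometric polynomials of degree at most $N$, with $N\geq1$. Then*
$$\log\operatorname{spr}\Phi\le-\alpha T+C\big(N+\delta T+\operatorname{TV}(G)+\operatorname{TV}(D)\big),$$
*where $\alpha,C>0$ depend only on $n$, $K_c$ and the bounds in (4).*

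**Proof.** *Step 1: scaling.* Let
$$R=\operatorname{diag}(\rho_i),\qquad \Lambda=\tfrac12\dot RR^{-1},\qquad W=K_c+R^{-2}-I.$$
Since $R\le I$, we have $RWR=I-R^2+RK_cR\asymp I$, uniformly in $\kappa$. Put $S=\operatorname{diag}(R^{-1/2},R^{1/2})$ and $z=S(e,y)$. Then $\dot z=(A+F)z$, where
$$A=S\begin{bmatrix}-\Lambda&G\\-W&\Lambda-DG\end{bmatrix}S^{-1},\qquad\|F\|=\max_i\rho_i|\rho_i^{-2}-1-w_i| .$$
We have $0\le\rho_i^{-2}-1-P_i\le\mathbf 1_{\{\rho_i<r_i\}}\rho_i^{-2}$ and $\rho_i|P_i-w_i|\le r_i\delta(2\sqrt{P_i}+\delta)\le3\delta$. So (7) yields
$$\int_0^T\|F\|\,dt\le CN+3\delta T. \tag{8}$$

*Step 2: two frozen Lyapunov functions.* Freeze all coefficients and consider a system
$$\dot u=Gv-\Lambda'u,\qquad\dot v=-W'u-D'Gv+\Lambda'v+\Gamma u, \tag{9}$$
with $\Lambda'=\pm\Lambda$, $D'\in\{D,D^\top\}$, $RW'R\asymp I$ and $\|\Gamma R\|\le C\kappa$. Let
$$V_0=\tfrac12v^\top Gv+\tfrac12u^\top W'u-u^\top\Lambda'v.$$
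Using $|\Lambda'u|\le\kappa|R^{-1}u|$ and $|u|\le|R^{-1}u|$, we obtain
$$\dot V_0=(Gv-\Lambda'u)^\top(\Gamma u-D'Gv)\le-c|v|^2+C\kappa\big(|v|^2+|R^{-1}u|^2\big),$$
$$\tfrac d{dt}u^\top v=v^\top Gv-u^\top W'u-u^\top D'Gv+u^\top\Gamma u\le C|v|^2-(c-C\kappa)|R^{-1}u|^2 .$$
These constants do not depend on $\kappa$. Fix first $\varepsilon$ and then $\kappa$ sufficiently small. Then $V=V_0+\varepsilon u^\top v$ is comparable to $|R^{-1}u|^2+|v|^2$ and satisfies $\dot V\le-2\alpha V$.

The frozen system $\dot z=Az$ is of the form (9) with $(u,v)=S^{-1}z$. So is the adjoint system $\dot\zeta=A^\top\zeta$. Indeed, with $(e^*,y^*)=S\zeta$, it reads
$$\dot e^*=-\Lambda e^*-Wy^*,\qquad\dot y^*=Ge^*+\Lambda y^*-GD^\top y^* .$$
The variables $u=y^*$ and $v=e^*-D^\top y^*$ satisfy (9) with
$$\Lambda'=-\Lambda,\quad D'=D^\top,\quad W'=W+\Lambda D^\top+D\Lambda,\quad\Gamma=(D-D^\top)\Lambda .$$
Here $R(W'-W)R$ and $\Gamma R$ are $O(\kappa)$, as required.

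Let $\mathcal R=\operatorname{diag}(R,R)$. Then $\mathcal R^{-1/2}z=(R^{-1}e,y)$ and $\mathcal R^{-1/2}\zeta=(e^*,R^{-1}y^*)$. The two Lyapunov functions are therefore given by matrices $Q_\pm=\mathcal R^{-1/2}B_\pm\mathcal R^{-1/2}$ with
$$A^\top Q_++Q_+A\le-2\alpha Q_+,\qquad AQ_-+Q_-A^\top\le-2\alpha Q_- .$$
The matrices $B_\pm\asymp I$ are polynomials in the entries of the bounded matrices $R,\dot R,G,D$. By (5),
$$\operatorname{TV}(B_\pm)\le C\big(N+\operatorname{TV}(G)+\operatorname{TV}(D)\big). \tag{10}$$

*Step 3: interpolation.* Define
$$Z(s)=\exp(s)\,Q_+^{-1}+\exp(-s)\,Q_-,\qquad Q=\int_{\mathbb R}Z(s)^{-1}ds .$$
Up to a factor, $Q$ is the matrix geometric mean [11] of $Q_+$ and $Q_-^{-1}$. It plays the role of the adiabatic action. Each $Z(s)$ satisfies $AZ+ZA^\top\le-2\alpha Z$. Multiplying by $Z^{-1}$ on both sides and integrating gives
$$A^\top Q+QA\le-2\alpha Q. \tag{11}$$

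Let $l_j=\log\mathcal R_{jj}$, $\psi(s)=(2\cosh s)^{-1/2}$ and $\psi_\pm(s)=\exp(\pm s/2)\psi(s)$. Let $\Psi$ and $\Psi_\pm$ be the diagonal matrices with entries $\psi(s+l_j)$ and $\psi_\pm(s+l_j)$. Then
$$Z^{-1}=\Psi Y^{-1}\Psi,\qquad Y=\Psi_+B_+^{-1}\Psi_++\Psi_-B_-\Psi_- .$$
Since $\psi_+^2+\psi_-^2=1$, we have $Y\asymp I$. Since $\int\psi^2=\pi/2$, it follows that $Q\asymp I$. The same formula shows that $Q$ is Lipschitz in $B_\pm$, uniformly in the $l_j$.

*Step 4: variation of $Q$.* In the integral for $Q_{ij}$, replace $s$ by $s-l_i$. The integrand then contains the factor $\psi(s)$, and it depends on the time scales only through the differences $l_k-l_i$. We have $|\psi'|,|\psi_\pm'|\le\psi\le\exp(-|s|/2)$. So the derivative of $Q_{ij}$ with respect to $l_k-l_i$, at fixed $B_\pm$, is bounded by
$$C\int\psi(s)\psi(s+l_k-l_i)\,ds\le C\exp(-|l_k-l_i|/4).$$
Together with (6) and (10), this gives $\operatorname{TV}(Q)\le C(N+\operatorname{TV}(G)+\operatorname{TV}(D))$.

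Finally, let the coefficients vary again. By (11) and $Q\asymp I$, the increase of $\log(z^\top Qz)$ over one period, including the finitely many jumps of $Q$, is at most
$$-2\alpha T+C\int_0^T\|F\|\,dt+C\operatorname{TV}(Q).$$
Since $Q$ and $S$ are periodic, (8) completes the proof. ∎

**Corollary 1.** *There is an absolute constant $C$ such that, for every nonnegative trigonometric polynomial $P$ of degree $N\ge1$, the Floquet multipliers of $\ddot u+Pu=0$ have modulus at most $\exp(CN)$.*

**Proof.** Rescale the period to one. Then $e=\exp(-t)u$ solves $\ddot e+2\dot e+(1+P)e=0$, and Lemma 4 applies with $\delta=0$. ∎

**Proof (Theorem 1).** Let $c_1\le1/4$, and suppose that $aE_{\lfloor c_1T\rfloor}^2\le c_1$. Choose polynomials $\varphi_i$ of degree at most $c_1T$ with $\sqrt a\,\|k_i(x,\cdot)-\varphi_i(x)\|_{k_i}\le2\sqrt{c_1}$ on $I_i$. Given any training set, let $U_i$ be the contraction in (2) and put
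$$P_i(t)=a\,\|U_i\varphi_i(q_{d,i}(t))\|_{k_i}^2 .$$
This is a nonnegative trigonometric polynomial of degree at most $2c_1T\deg\gamma$, and $|\sqrt{w_i}-\sqrt{P_i}|\le2\sqrt{c_1}$. Lemma 4 gives
$$\log\operatorname{spr}\Phi\le-\alpha T+C(\sqrt{c_1}\,T+1).$$
This is at most $-\alpha T/2$ for small $c_1$ and large $T$. ∎

### 4.2 Resonance with the training data

The ripple of Lemma 2 has no prescribed shape, and it is traversed at varying speed and with varying inertia. It therefore cannot simply be tuned to a natural frequency. Instead we let the gain be complex and use the maximum principle, in the spirit of Herman's subharmonicity method [12].

Consider an $L$-periodic system in the time variable $\theta$,
$$e'=Gy,\qquad y'=-\lambda^2s^2\,(e_1,0,\dots,0)^\top+F(\theta,\lambda)z,\qquad z=(e,y). \tag{12}$$

**Lemma 5.** *Fix $c_0,C_0>0$ and $\beta\in(0,1]$. There are $\lambda_0,M\ge1$, depending only on these numbers and $n$, with the following property. Suppose that:*

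1. *$G$ is real symmetric, $c_0I\le G\le C_0I$ and $\|G'\|\le C_0/M$;*
2. *$F$ is continuous, affine in $\lambda^2$ with real coefficients, and $\|F\|\le C_0(1+|\lambda|^2)/M$;*
3. *$c_0\le s\le C_0$, and $s$ is $\beta$-Hölder with constant $C_0$;*
4. *one period contains at least $c_0L$ disjoint intervals of length at most $C_0$ on which $s$ has oscillation at least $c_0$.*

*Then (12) has a Floquet multiplier of modulus greater than one for some $\lambda\in[0,\lambda_0]$.*

**Proof.** The monodromy matrix is an even entire function of $\lambda$. The logarithm $\chi(\lambda)$ of its spectral radius is therefore even, and it is subharmonic by Vesentini's theorem [13]. Put $g=G_{11}$ and $\tau=\int_0^L\sqrt g\,s\,d\theta$. Write $e_\perp,y_\perp$ for the components $2,\dots,n$.

*Step 1: upper bound for $|\lambda|=\lambda_0$.* Mollifying $s/\sqrt g$ at scale $\lambda_0^{-1/2}$ gives a periodic function $m$ with
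$$c\le m\le C,\qquad |m-s/\sqrt g|\le C\lambda_0^{-\beta/2},\qquad |m'|\le C\lambda_0^{1/2}.$$
The variables $\xi_\pm=y_1\pm\mathrm i\lambda me_1$ satisfy
$$\xi_\pm'=\pm\mathrm i\lambda mg\,\xi_\pm+\big(\lambda^2(m^2g-s^2)\pm\mathrm i\lambda m'\big)e_1+O(\lambda_0|y_\perp|)+(Fz)_1 .$$
Moreover, $\lambda_0|e_1|+|y_1|\le C(|\xi_+|+|\xi_-|)$, $y_\perp'=(Fz)_\perp$ and $|e_\perp'|\le C|y|$. If $M\ge\lambda_0^3$, the periodic norm $|\xi_+|+|\xi_-|+\lambda_0|y_\perp|+|e_\perp|$ thus grows at a rate of at most $|\operatorname{Im}\lambda|\sqrt g\,s+C\lambda_0^{1-\beta/2}$. Hence
$$\chi(\lambda)\le\tau|\operatorname{Im}\lambda|+CL\lambda_0^{1-\beta/2}\qquad\text{for }|\lambda|=\lambda_0. \tag{13}$$

*Step 2: lower bound at $\lambda=\mathrm i$.* The backward flow of the Riccati equation $v'=gv^2-s^2$ preserves the interval between the extreme values of $s/\sqrt g$. So there is a periodic solution with $c\le v\le C$. The variable $\xi=y_1+ve_1$ satisfies
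$$\xi'=gv\,\xi+O(|y_\perp|+|z|/M).$$
Consider the cone
$$|y_\perp|\le M^{-1/2}|\xi|,\qquad|e_1|\le C_1|\xi|,\qquad|e_\perp|\le C_2|\xi| .$$
In it, $(\log|\xi|)'\ge gv-C'M^{-1/2}$, where $C'$ depends on $C_1,C_2$. On its three faces we have, respectively,
$$(\log|y_\perp|)'\le C'M^{-1/2},\quad(\log|e_1|)'\le C/C_1,\quad(\log|e_\perp|)'\le C(1+C_1)/C_2 .$$
The second bound uses $e_1'=g(\xi-ve_1)+O(|y_\perp|)$.

Choose $C_1$, $C_2$ and $M$ large, in this order. Then all three rates are smaller than that of $|\xi|$, so the cone is forward invariant. Following one solution in it over many periods gives
$$\chi(\mathrm i)\ge\int_0^Lgv\,d\theta-CLM^{-1/2}. \tag{14}$$

*Step 3: the effect of the ripple.* Since $\int_0^Lv'/v\,d\theta=0$, we have $\int gv=\int s^2/v$. With $\phi=\sqrt g\,v-s$, this yields
$$\int_0^Lgv\,d\theta-\tau=\frac12\int_0^L\frac{\phi^2}v\,d\theta .$$
The Riccati equation gives $|(\sqrt g\,v)'|\le C|\phi|+C/M$. On each interval $J$ from hypothesis 4, therefore,
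$$c_0\le\operatorname{osc}_Js\le C\sup_J|\phi|+C/M.$$
For large $M$, this forces $\sup_J|\phi|\ge c$. The function $\phi$ is uniformly Hölder, and $|J|\ge c$ by hypothesis 3. Hence $\int_J\phi^2\ge c$. Summing over $J$ and using (14), we find for large $M$ that
$$\chi(\mathrm i)\ge\tau+cL, \tag{15}$$
with $c$ independent of $\lambda_0$ and $M$.

*Step 4: maximum principle.* Suppose that $\chi\le0$ on $[0,\lambda_0]$, and hence on $[-\lambda_0,\lambda_0]$. The function $\chi(\lambda)-\tau\operatorname{Im}\lambda$ is subharmonic on the upper half disc of radius $\lambda_0$. Seen from $\mathrm i$, the circular arc has harmonic measure $\frac4\pi\arctan(1/\lambda_0)\le2/\lambda_0$. By (13),
$$\chi(\mathrm i)-\tau\le CL\lambda_0^{-\beta/2}.$$
This contradicts (15) if first $\lambda_0$ and then $M$ are chosen large enough. ∎

**Proof (Theorem 2).** The lower bounds follow from Theorem 1 and Lemma 1.

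For the upper bounds, let $M\ge1$, $L=MT$, $N=\lceil L\rceil$ and $\eta=\eta_N$. Take $s_0$ from Lemma 2 and put $s(\theta)=s_0(\gamma_1(2\pi\theta/L))$. Since $N\le2L$, hypothesis 3 of Lemma 5 holds. Follow $\gamma_1$ from its minimum to its maximum. The first hitting times of the endpoints in Lemma 2 define at least $cN$ disjoint time intervals on which $s$ has oscillation at least $c$. Their total length is at most $L$, so at least half of them have length at most $C$. This is hypothesis 4.

Next we assemble the training set. For joint 1 we use the list from Lemma 2. For $i\ge2$, (2) shows that a fine grid with sufficiently many repetitions achieves $\sigma_i^2\le\eta^2/M$ on $I_i$. The lists must have equal length. We extend those for $i\ge2$ by repetitions, which only lowers the variance. We extend the first by copies of a distant point. Since $k_1$ vanishes at infinity, this changes $\sigma_1^2$ on $I_1$ by at most $\eta^2/M$ if the point is distant enough. The velocity and acceleration inputs are arbitrary.

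In (3), set $\theta=Mt$, take $y/M$ as the new momentum, and let $a=\lambda^2M^2/\eta^2$. The result is (12) with
$$Fz=-\frac1MDGy-\frac1{M^2}K_ce-\lambda^2\Big(\eta^{-2}\Sigma_p-\operatorname{diag}(s^2,0,\dots,0)\Big)e .$$
Hypotheses 1 and 2 follow. The constants in all four hypotheses are independent of $M$ and $T$, so we may now fix $M$ and $\lambda_0$ as in Lemma 5. The nominal loop is then unstable for some
$$a\le\lambda_0^2M^2\,\eta_{\lceil MT\rceil}^{-2}.$$
This is at most $CT^{2\nu}$ in the Matérn case and at most $\exp(CT\log T)$ in the SE case. Along the reference, $a\Sigma_p\le C\lambda_0^2M^2I$. ∎

### 4.3 Design guidelines

Below the bound of Theorem 1, any training set may be used without retuning. Small model errors are also tolerated. If $|\mu-\tilde\tau|\le\bar\Delta$, and $\bar\Delta$ and the initial error are small, variation of constants gives an ultimate bound proportional to $\bar\Delta$. The constants in this last statement may depend on $a$, $T$ and $\mathcal D$.

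Above the margin, a small variance is no evidence of stability. In the unstable loops of Theorem 2, $\Sigma_p$ tends to zero uniformly along the reference as $T\to\infty$. The stiffness stays bounded, so saturating it at a sufficiently high fixed level does not help either.

If a larger gain is needed, the damping can be made to grow with it. Let $K_d=K_0+(a/\varepsilon)\Sigma_p(q)$ with constant $K_0>0$. The variance then multiplies the sliding variable $\dot e+\varepsilon e$ of Slotine and Li [14]. For
$$V=\tfrac12\dot e^\top\hat H\dot e+\varepsilon e^\top\hat H\dot e+\tfrac12e^\top K_ce,$$
its contribution to $\dot V$ is nonpositive, and the nominal loop satisfies
$$\dot V\le-(\dot e+\varepsilon e)^\top K_0\dot e-\varepsilon e^\top K_ce+\varepsilon\dot e^\top\hat H\dot e+\varepsilon e^\top\hat C^\top\dot e .$$
This is negative definite near the origin for a small $\varepsilon$ independent of $a$ and $\mathcal D$. The margin is then infinite, which also shows that the uniform bound in Assumption 2 is essential for Theorem 2.

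## 5 Illustration

### 5.1 A single training location

Let $n=1$, $\hat H=1$, $K_d=2\omega$ and $K_c=\omega^2$, so that the loop is critically damped for $a=0$. Let $k(x,x')=\exp(-(x-x')^2/2)$ and $q_d=b\sin t$. With $m$ measurements at the origin,
$$\sigma^2(q)=1-\frac{\exp(-q^2)}{1+\varsigma^2/m}.$$
Take $a=2/b^2$. As first $m\to\infty$ and then $b\to0$, the linearized equation for $u=\exp(\omega t)e$ tends to
$$\ddot u+(1-\cos2t)u=0.$$
This Mathieu equation lies in the first instability region [15]. If $\omega$ is below its growth exponent, the loop is unstable for small $b$ and sufficiently large $m$. With no data, the same controller has constant gains and its nominal loop is stable.

### 5.2 Discussion

For constant inertia and damping, the condition of [5] requires $\dot K_p\le2\alpha K_p$ for some $\alpha$ with $\alpha\hat H\le K_d$. Let $n=1$, and let $k$ be SE or Matérn with $\nu>1$. Repeated measurements at a point $x_0$, which the reference passes with nonzero speed, give in the limit $\sigma^2(x)\sim c(x-x_0)^2$. At distance $a^{-1/2}$ past $x_0$, the stiffness is bounded while $\dot K_p$ is of order $\sqrt a/T$. So the rate condition holds for all data only if $a=O(T^2)$.

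The true margin is of order $T^5$ for the Matérn-$5/2$ covariance function, and superexponential in $T$ for the SE one. The reason is Lemma 4. The stiffness may change very quickly at some instants, but the total amplification per period is controlled by the degree of the stiffness profile and not by its size.

The results are local in the tracking error and concern the worst training set at fixed hyperparameters. They do not determine the region of attraction or the best constants.

## Conclusion

Scheduling the stiffness by the posterior variance lets the training data excite the closed loop. With bounded damping, there is a finite adaptation gain up to which CTC-GPR is locally stable for every training set. For EL systems with any number of joints, it is of order $T^{2\nu}$ for Matérn covariance functions, and its logarithm is of order $T\log T$ for the squared exponential one. The smoothness of the prior thus determines how strongly the feedback may respond to the uncertainty of the model.

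## Appendix A: Proof of Lemma 2

Write $k=k_1$ and $\eta=\eta_N$. An affine change of variable allows us to assume $I_1\subset[-\frac12,\frac12]$. For large $N$, we first find a finite set $X$ with two properties.

**(S)** If $\|f\|_k\le1$ and $\sum_{x\in X}f(x)^2\le\eta^2$, then $|f|\le C\eta$ and $|f(x)-f(x')|\le C\eta(N|x-x'|)^\beta$ on $I_1$.

**(B)** For each $x\in I_1$ there is $f_x$ with $f_x(x)=\eta$, $\|f_x\|_k\le C$, $\sum_{x'\in X}f_x(x')^2\le C\eta^2$, and $|f_x(x')|\le C\eta/(1+N|x-x'|)$ for $x'\in I_1$.

*Matérn case.* The RKHS is the Sobolev space $H^{\nu+1/2}(\mathbb R)$ with an equivalent norm [16, Chapter 10]. Let $X=N^{-1}\mathbb Z\cap[-1,1]$. For $f$ as in (S), the function $N^\nu f(\cdot/N)$ has a bounded seminorm of order $\nu+\frac12$, and it is bounded by one at the integers in $[-N,N]$.

On an interval with integer endpoints and length $\lceil\nu\rceil+2$, the seminorm and the values at the integers control the full Sobolev norm. This is the Deny–Lions lemma, which applies because the polynomials annihilated by the seminorm are determined by those values. Sobolev embedding gives (S) with $\beta=\min\{\nu,\frac12\}$. For (B), take $f_x=\eta\,\varphi(N(\cdot-x))$, where $\varphi$ is smooth, supported in $[-1,1]$, and $\varphi(0)=1$.

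*SE case.* With $w(x)=\exp(-x^2/2\ell^2)$, the RKHS consists of the functions $f=w\sum_jf_jx^j$ of finite norm, where $\|f\|_k^2$ is a fixed multiple of $\sum_jj!\,\ell^{2j}f_j^2$ [17]. Let $X$ be the set of zeros of the Chebyshev polynomial of degree $3N$.

If $\|f\|_k\le1$, the part of the series with $j\ge3N$ and its derivative are bounded on $[-1,1]$ by $C^N/\sqrt{(3N)!}\le\eta/N$. For $f$ as in (S), the remaining polynomial $p$ thus satisfies $\sum_Xp^2\le C\eta^2$. If $p_j$ are its Chebyshev coefficients, discrete orthogonality gives
$$\sup_{[-1,1]}p^2\le3N\sum_jp_j^2\le2\sum_Xp^2\le C\eta^2 .$$
Bernstein's inequality yields $|p'|\le CN\eta$ on $I_1$. This proves (S) with $\beta=1$.

For (B), let $K\in\{N,N+1\}$ be odd. Then $b(u)=\sin(K\arcsin u)/(Ku)$ is a polynomial of degree at most $N$, with $b(0)=1$ and $|b(u)|\le\min\{1,1/(K|u|)\}$ on $[-1,1]$. Put
$$f_x(x')=\eta\,\frac{w(x')}{w(x)}\,b\Big(\frac{x'-x}2\Big).$$
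The polynomial factor is bounded by one on $[-1,1]$, so its coefficients are at most $C^N$. Hence $\|f_x\|_k\le\eta C^N\sqrt{N!}\le1$ for large $N$. The points of $X$ in $[-\frac34,\frac34]$ are $c/N$-separated, and each of the others contributes at most $C\eta^2/N^2$ to $\sum_Xf_x^2$. This proves (B).

*The training inputs.* Let $J\ge1$ and $X'=I_1\cap(J/N)\mathbb Z$. Measure each point of $X$ exactly $\lceil\varsigma^2/\eta^2\rceil$ times, and in addition each point of $X'$ exactly $\lceil J^2\varsigma^2/\eta^2\rceil$ times.

Every $f$ that is admissible in (2) satisfies the hypothesis of (S), as well as $|f|\le\eta/J$ on $X'$. Taking the supremum gives $s_0\le C$, property 2, and $s_0\le1/J$ on $X'$.

For $f_x$ and large $N$, the quadratic form in (2) is at most
$$C+CJ^2\sum_{x'\in X'}(1+N|x-x'|)^{-2}.$$
This is at most $CJ^2$ for every $x\in I_1$, so $s_0\ge c/J$. If $x$ is the midpoint of two neighbours in $X'$, it is bounded independently of $J$. Thus $s_0\ge c_2$ at these midpoints, with $c_2$ independent of $J$. Fix $J\ge2/c_2$. Then $s_0$ increases by at least $c_2/2$ from each point of $X'$ to the next midpoint, which proves properties 1 and 3. ∎
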